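# Beating the Monte Carlo Rate for SHAP Scores of Bounded-Depth Voting Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact SHAP scores are #P-hard to compute for tree ensembles that select a class by voting. They are therefore estimated by sampling, at a cost proportional to $\varepsilon^{-2}$ for additive error $\varepsilon$. This paper proves that this rate is not optimal. For independent features, any fixed depth $d$ and any fixed number of classes, a randomized algorithm approximates all SHAP scores in time $\mathrm{poly}(s)\cdot\varepsilon^{-(2-c_d)}$, where $s$ is the input size and $c_d>0$. The result covers majority voting, weighted voting and boosted trees. For majority voting at depth 2 the exponent is 1.581, and the gain shrinks quickly with the depth. Under the randomized Strong Exponential Time Hypothesis, no exponent below 1 is attainable for all depths.

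## 1 Introduction

SHAP scores explain a prediction by assigning to each feature its Shapley value [Shapley, 1953] in a game derived from the model [Strumbelj and Kononenko, 2010; Lundberg and Lee, 2017]. With independent features, they can be computed in polynomial time for decision trees and for sums of decision trees [Van den Broeck *et al.*, 2022; Arenas *et al.*, 2023]. A classifier, however, does not output the sum of its trees, but the winner of a vote among them. Huang and Marques-Silva [2024] showed that this last step makes exact computation #P-hard.

For voting ensembles, the question is then what each additional digit of accuracy costs. Sampling attains error $\varepsilon$ with a number of evaluations proportional to $\varepsilon^{-2}$, and this rate is optimal for methods that treat the classifier as an arbitrary black box. The hardness proof only concerns exponentially small $\varepsilon$. It leaves open whether access to the trees yields a better rate.

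This paper shows that it does, at every fixed depth. Assume independent features and a fixed number of classes, and let $s$ be the input size. For each fixed depth $d$, all SHAP scores can be approximated within $\varepsilon$ in randomized time
$$\mathrm{poly}(s)\cdot\varepsilon^{-(2-c_d)},\qquad c_d>0.$$
For majority voting, the exponent is 1.581 at depth 2 and 1.994 at depth 3. For arbitrary weights, it is 1.994 at depth 2. Nothing is assumed about margins, the number of trees, or how the trees share features. The result is asymptotic: the degree of the polynomial factor grows with the depth and with the number of classes, so the algorithm overtakes sampling only at high accuracy.

The main ingredient is an estimator that applies to any bounded function of independent features. It draws $h$ samples of $R$ points each, and recombines their segments into grids. Its variance decreases as $R^{-h}$, just as if $R^h$ independent points had been drawn. Unlike independent points, grids can be summed faster than they can be enumerated when the trees are shallow.

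Section 2 fixes notation, and Section 3 reviews earlier work. Section 4 develops the estimator, and Section 5 shows how to evaluate it. Section 6 derives the upper and lower bounds for SHAP scores. Section 7 concludes.

## 2 Preliminaries

**Classification problems.** The features are $\mathcal F=\{1,\dots,m\}$, with $m\ge2$. Feature $i$ has an explicitly listed finite domain $\mathbb D_i$, and a distribution $\mu_i$ with rational probabilities. Features are independent, and $\mu=\mu_1\otimes\dots\otimes\mu_m$ is their joint distribution. A classifier $\kappa$ maps $\mathbb F=\mathbb D_1\times\dots\times\mathbb D_m$ to the classes $\mathcal K=\{0,\dots,K-1\}$.

**Tree ensembles.** We use the model of [Huang and Marques-Silva, 2024]. A tree ensemble (TE) is a list of decision trees in which each leaf carries a class and a weight. After scaling, the weights are integers. Let $W(c,\mathbf x)$ be the total weight of the leaves with class $c$ that $\mathbf x$ reaches. Then $\kappa(\mathbf x)$ is the smallest class that maximizes $W(c,\mathbf x)$. Boosted trees and random forests with weighted voting are TEs. A random forest with majority voting (RFmv) is a TE with all weights equal to 1.

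The *order* of a TE is the largest number of distinct features tested on one path. It is at most the depth, and the trees need not be read-once. A function is *$d$-local* if it depends on at most $d$ features, and such functions are represented by tables. For a TE of order $d$, each $W(c,\cdot)$ is a sum of $d$-local functions, one per leaf of class $c$.

**SHAP scores.** Fix a point $\mathbf v\in\mathbb F$. For $\mathcal S\subseteq\mathcal F$, let $\phi(\mathcal S)$ be the expected value of $\kappa$ when the features in $\mathcal S$ take their values in $\mathbf v$ and the others are drawn from $\mu$. The SHAP score of feature $i$ is
$$\mathsf{Sc}(i)=\frac1m\sum_{k=0}^{m-1}\binom{m-1}{k}^{-1}\sum_{\substack{\mathcal S\subseteq\mathcal F\setminus\{i\}\\|\mathcal S|=k}}\big(\phi(\mathcal S\cup\{i\})-\phi(\mathcal S)\big).\tag{1}$$
The scores satisfy the efficiency identity
$$\sum\nolimits_{i=1}^m\mathsf{Sc}(i)=\kappa(\mathbf v)-\phi(\emptyset).\tag{2}$$

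**Running times.** Throughout, $s$ is the bit length of the input and $0<\varepsilon\le1/2$. The notation $O^*(\cdot)$ hides a factor polynomial in $s$ and $\log(1/\varepsilon)$, whose degree may depend on the parameters declared fixed. To *estimate* some quantities within $\varepsilon$ is to output numbers that, with probability at least $3/4$, are all within $\varepsilon$ of them. By taking medians of repeated runs, polynomially many estimates can be made to hold simultaneously with only a logarithmic overhead.

The exponents in this paper are defined by
$$\gamma_2=1,\quad\gamma_3=0.6286,\quad\gamma_h=\frac{\gamma_{h-1}}{12h}\ \ (h\ge4),\qquad e_d=2-\frac{2\gamma_{d+1}}{d+1}.\tag{3}$$
Thus $e_2<1.581$, $e_3<1.994$, and $e_d<2$ for every $d\ge1$. The value of $\gamma_3$ reflects the fact that $N\times N$ matrices can be multiplied with $O(N^{2.3714})$ operations [Alman *et al.*, 2025].

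## 3 Complexity of Exact and Approximate SHAP Scores

**Exact computation.** The #P-hardness of SHAP scores for RFmvs follows from an encoding of CNF formulas as forests [Huang and Marques-Silva, 2024]. Hardness persists for trees of constant size, and the problem is #W[1]-hard in the number of trees [Bassan *et al.*, 2025]. It is also NP-hard when the distribution is a single baseline point [Marzouk *et al.*, 2025].

**Approximate computation.** The guarantees for permutation sampling [Strumbelj and Kononenko, 2010] and for regression-based estimators [Musco and Witter, 2025] scale as $\varepsilon^{-2}$ in the error of the scores. This is unavoidable for model-agnostic methods. Estimating the mean of an arbitrary boolean function within $\eta$ takes $\Omega(\eta^{-2})$ queries, once $m$ exceeds a constant multiple of $\log(1/\eta)$ [Canetti *et al.*, 1995]. By (2), SHAP scores then take $\Omega((m\varepsilon)^{-2})$ queries.

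A two-class TE of order $d$ on binary features is a polynomial threshold function of degree at most $d$. Its mean under the uniform distribution can be approximated deterministically in time $O_{d,\varepsilon}(1)\cdot\mathrm{poly}(m^d)$, with a dependence on $\varepsilon$ much worse than that of sampling [De and Servedio, 2014]. Naive sampling has been beaten for a different task, namely finding solutions of 2-CNF and 3-CNF formulas that have many of them [Cardinal *et al.*, 2017]. We know of no earlier classical algorithm with exponent below 2 for the SHAP scores, or the mean, of voting ensembles of order 2 or more.

**Related techniques.** Product-form estimators recombine samples across independent blocks of variables, but their variance still decreases only as $1/R$ [Kuntz *et al.*, 2022]. Tensor products of difference rules underlie sparse grids [Smolyak, 1963] and multi-index Monte Carlo [Haji-Ali *et al.*, 2016]. Section 4 combines these ideas with a telescoping sum over block boundaries. This removes the need for smoothness, and keeps the overhead polynomial in $m$. The use of matrix multiplication for systems of binary constraints follows [Williams, 2005].

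## 4 The Crossover Estimator

For a signed measure $\nu$, write $\nu(f)=\sum_{\mathbf x}\nu(\mathbf x)f(\mathbf x)$. The *segment* $(a,b]$ consists of the features $a+1,\dots,b$, and $\mu_{(a,b]}$ is their joint distribution.

A *sample* $X$ is a list of $R$ independent points drawn from $\mu$. Let $X_{(a,b]}$ be the empirical distribution of their restrictions to $(a,b]$. On an empty segment, both $\mu_{(a,a]}$ and $X_{(a,a]}$ are the unit mass. For $a<b$, define the signed measure
$$D_{(a,b]}=X_{(a,b-1]}\otimes\mu_b-X_{(a,b]}.$$
It records the effect of replacing the sampled values of feature $b$ by its true distribution. By telescoping,
$$\mu_{(a,m]}=X_{(a,m]}+\sum_{b=a+1}^mD_{(a,b]}\otimes\mu_{(b,m]}.\tag{4}$$
Ordinary sampling keeps the first term of (4) and discards the sum. We instead expand each $\mu_{(b,m]}$ again, with a new sample.

**Definition 1.** *Let $X^1,\dots,X^h$ be independent samples, and let $D^1,\dots,D^h$ be the corresponding signed measures. The* crossover estimator *is*
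$$\widehat\mu=\sum_{t=0}^{h-1}\ \sum_{0=j_0<j_1<\dots<j_t\le m}D^1_{(j_0,j_1]}\otimes\dots\otimes D^t_{(j_{t-1},j_t]}\otimes X^{t+1}_{(j_t,m]}.\tag{5}$$

**Proposition 1.** *For every $f:\mathbb F\to\mathbb C$ with $|f|\le1$,*
$$\mathbb E\,\big|\widehat\mu(f)-\mu(f)\big|^2\le\binom mh R^{-h}.$$

*Proof.* Applying (4) with $X^1,\dots,X^h$ in turn gives $\mu(f)-\widehat\mu(f)=\sum_{\mathbf j}T_{\mathbf j}$. Here $\mathbf j$ ranges over the $\binom mh$ tuples $0=j_0<j_1<\dots<j_h\le m$, and
$$T_{\mathbf j}=\big(D^1_{(j_0,j_1]}\otimes\dots\otimes D^h_{(j_{h-1},j_h]}\otimes\mu_{(j_h,m]}\big)(f).$$
It suffices to show that each term has second moment at most $R^{-h}$, and that the terms are orthogonal.

1. Let $g$ be a fixed function on a segment $(a,b]$, and let $\bar g$ be its average over feature $b$. Then $D_{(a,b]}(g)$ is the mean of $R$ independent copies of $\bar g-g$. This variable has expectation 0, and second moment $\mathbb E|g|^2-\mathbb E|\bar g|^2$. Hence
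$$\mathbb E\,|D_{(a,b]}(g)|^2\le R^{-1}\mu_{(a,b]}(|g|^2).\tag{6}$$

2. Condition on $X^2,\dots,X^h$. Then $T_{\mathbf j}=D^1_{(0,j_1]}(g)$, where $g(\mathbf u)$ is obtained by applying the remaining factors to $f(\mathbf u,\cdot)$. By (6),
$$\mathbb E|T_{\mathbf j}|^2\le R^{-1}\max\nolimits_{\mathbf u}\mathbb E|g(\mathbf u)|^2.$$
For fixed $\mathbf u$, the variable $g(\mathbf u)$ has the same form as $T_{\mathbf j}$, with one factor $D$ fewer. By induction, $\mathbb E|T_{\mathbf j}|^2\le R^{-h}$.

3. Let $\mathbf j\ne\mathbf j'$, and without loss of generality choose $t$ with $j_t<j'_t$. Condition on everything except the values of feature $j'_t$ in $X^t$. This fixes $T_{\mathbf j}$, which uses $X^t$ only on features up to $j_t$. The conditional expectation of $D^t_{(j'_{t-1},j'_t]}$ is the zero measure, and the other factors of $T_{\mathbf j'}$ are fixed. So $T_{\mathbf j'}$ has conditional expectation 0, and $\mathbb E[T_{\mathbf j}\overline{T_{\mathbf j'}}]=0$. □

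**Example 1.** *Let $h=2$, let the features be uniform on $\{-1,1\}$, and let $f(\mathbf x)=x_1x_2\cdots x_m$. Then $T_{\mathbf j}=0$ unless $j_2=m$. In that case, $T_{\mathbf j}$ is the mean of $x_1\cdots x_{j_1}$ over $X^1$ times the mean of $x_{j_1+1}\cdots x_m$ over $X^2$. The mean squared error is $(m-1)/R^2$. Averaging $f$ over the same $2R$ points gives $1/(2R)$.*

Each term of (5) is supported on a grid with up to about $R^h$ points. Evaluating $f$ at all of them would only recover the rate $\varepsilon^{-2}$. The next section avoids this enumeration.

## 5 Summing over Grids

**Definition 2.** *An* $h$-grid sum of side $N$ *is an expression*
$$\sum_{y_1,\dots,y_h\in\{1,\dots,N\}}\ \prod_{j=1}^hF_j(y_1,\dots,y_h),$$
*in which $F_j$ does not depend on $y_j$, and is given as a table with $N^{h-1}$ entries.*

For $h=3$, matrix multiplication evaluates such a sum in subcubic time. For $h\ge4$, we superpose many parts of the sum and subtract the unwanted cross terms. This is a many-factor form of trilinear aggregation [Pan, 1978]. The approach was suggested by the direct-sum identity of [Schönhage, 1981], and by its use for thin matrix products, which we attribute from memory to a 2026 preprint of Alman and Vassilevska Williams.

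The case $h\ge4$ includes counting hypercliques, for which a polynomial saving had been conjectured to be impossible [Lincoln *et al.*, 2018]. We use it as a tool, claim no priority for it, and prove it in full. The exponent 1.581 does not depend on it.

**Proposition 2.** *Fix $h\ge2$. An $h$-grid sum of side $N$, whose entries are Gaussian integers of $B$ bits, can be computed in time $N^{h-\gamma_h}\,\mathrm{poly}(B,\log N)$.*

*Proof.* We count arithmetic operations. All the numbers involved have $\mathrm{poly}(B,\log N)$ bits. For $h=2$, the sum is the product of two sums of $N$ terms. For $h=3$, it is the trace of a product of three $N\times N$ matrices.

Let $h\ge4$, and assume the claim for $h-1$. Pad the tables with zeros so that $N=2^n$, and view each $y_j$ as a string of $n$ bits. Set
$$t=\lfloor n/12\rfloor,\qquad g=\lfloor\gamma_{h-1}t/h\rfloor.$$

1. *Fields.* In each $y_j$, reserve three disjoint fields: $p_j$ and $q_j$ of $4t$ bits each, and $z_j$ of $t$ bits. In $y_1$, reserve a further field $S$ of $g$ bits. Let $\Omega$ be the set of assignments to all bits outside $S$, so that $|\Omega|=N^h2^{-g}$. We write the factors as $F_j(S,\xi)$, with $\xi\in\Omega$.

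2. *A code.* Assign to each value of $S$ a word $C(S)\in\{0,1\}^{4t}$, so that different words have Hamming distance at least $t$. A ball of radius $t$ contains at most $2^{3.25t}$ words, and $g\le t/4$. Greedy selection therefore succeeds, in $O(N)$ steps.

3. *Superposition.* Let $\sigma_S$ be the bijection of $\Omega$ that swaps bit $a$ of $q_j$ with bit $a$ of $p_{j+1}$, for every $j<h$ and every $a$ with $C(S)_a=1$. Define
$$G_{j,S}(\xi)=F_j(S,\sigma_S(\xi)),\qquad Z(S_1,\dots,S_h)=\sum_{\xi\in\Omega}\prod_{j=1}^hG_{j,S_j}(\xi).$$
Since each $\sigma_S$ is a bijection, the required sum is $\sum_SZ(S,\dots,S)$. By distributivity, it equals
$$\sum_{\xi\in\Omega}\prod_{j=1}^h\Big(\sum_SG_{j,S}(\xi)\Big)\ -\sum_{S_1,\dots,S_h\text{ not all equal}}Z(S_1,\dots,S_h).\tag{7}$$

4. *The first sum in (7).* The swaps do not move $z_j$, so $G_{j,S}$ ignores $z_j$ for every $S$. The table of $\sum_SG_{j,S}$ thus has $|\Omega|2^{-t}$ entries, each a sum of $2^g\le2^t$ numbers. Building these $h$ tables and summing over $\Omega$ takes $O(|\Omega|)$ operations.

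5. *Structure of a cross term.* If $S_1,\dots,S_h$ are not all equal, choose $j$ with $S_j\ne S_{j+1}$. Since $F_j$ ignores $q_j$ and $F_{j+1}$ ignores $p_{j+1}$, the following bits of $\xi$ are ignored at position $a$:

   | | $C(S)_a=0$ | $C(S)_a=1$ |
   |---|---|---|
   | $G_{j,S}$ ignores | bit $a$ of $q_j$ | bit $a$ of $p_{j+1}$ |
   | $G_{j+1,S}$ ignores | bit $a$ of $p_{j+1}$ | bit $a$ of $q_j$ |

   Wherever $C(S_j)$ and $C(S_{j+1})$ differ, the functions $G_{j,S_j}$ and $G_{j+1,S_{j+1}}$ ignore the same bit. Hence their product ignores a set $w$ of $t$ bits, contained in $q_j$ and $p_{j+1}$.

6. *Cost of a cross term.* Treat this product as a single factor. There are now $h-1$ factors, and they ignore the disjoint $t$-bit fields $w$ and $z_l$, for $l\notin\{j,j+1\}$, respectively. Each of the $|\Omega|2^{-t(h-1)}$ assignments to the other bits leaves an $(h-1)$-grid sum of side $2^t$. Its tables are built with $O(2^{t(h-2)})$ operations, and by induction it is evaluated with $O(2^{t(h-1-\gamma_{h-1})})$ operations. Since $\gamma_{h-1}\le1$, the cross term costs $O(|\Omega|2^{-\gamma_{h-1}t})$.

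There are fewer than $2^{gh}\le2^{\gamma_{h-1}t}$ cross terms. The total cost is therefore
$$O(|\Omega|)=O(N^h2^{-g})=O\big(N^{h-\gamma_{h-1}/(12h)}\big).\qquad□$$

Together, Propositions 1 and 2 improve on sampling for any product of bounded local functions.

**Proposition 3.** *Fix $d\ge1$. Let $f$ be given as a product of $d$-local functions, whose values have modulus at most 1 and rational real and imaginary parts. Then $\mu(f)$ can be estimated within $\varepsilon$ in time $O^*(\varepsilon^{-e_d})$.*

*Proof.* Set $h=d+1$ and $R=\lceil m(16/\varepsilon^2)^{1/h}\rceil$, and output $\widehat\mu(f)$. By Proposition 1, the mean squared error is at most $\varepsilon^2/16$. The error thus exceeds $\varepsilon$ with probability at most $1/16$. The samples are drawn by rejection, cut off after $O(\log(mR))$ attempts per value, which adds at most $1/16$ to the failure probability.

The sum (5) has at most $(m+1)^d$ terms. After appending empty segments, each term is a product of signed measures on exactly $h$ disjoint segments. After padding with points of weight 0, each measure is a list of $N=(1+\max_i|\mathbb D_i|)R$ weighted points. Let $y_j$ index the list for the $j$-th segment.

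A factor of $f$ depends on at most $h-1$ features, so it avoids some segment. Assign it to one such segment. Let $F_j$ be the product of the factors assigned to segment $j$, multiplied by the weight of the point $y_{j+1}$, where $y_{h+1}$ stands for $y_1$. Then $F_j$ ignores $y_j$, and the term applied to $f$ is the $h$-grid sum of $F_1,\dots,F_h$.

The tables are built, and their denominators cleared, in time $O^*(N^{h-1})$. By Proposition 2, the term is computed exactly in time
$$O^*(N^{h-\gamma_h})=O^*\big(\varepsilon^{-2(h-\gamma_h)/h}\big)=O^*(\varepsilon^{-e_d}).\qquad□$$

## 6 Approximating SHAP Scores of Voting Ensembles

### 6.1 From Votes to Products

The outcome of a vote is a conjunction of inequalities between sums of local functions. We reduce inequalities to equations by a standard scaling argument (see, e.g., [Hansen and Podolskii, 2010]). We then reduce equations to products, using roots of unity.

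**Proposition 4.** *Fix $d\ge1$ and $r\ge1$. Let each of $Q_1,\dots,Q_r$ be given as a sum of integer-valued $d$-local functions. Then $\Pr_\mu[Q_1\ge0\wedge\dots\wedge Q_r\ge0]$ can be estimated within $\varepsilon$:*

1. *in time $O^*(\varepsilon^{-e_d})$, if the integers are written in unary; and*
2. *in time $O^*(\varepsilon^{-e_{d+1}})$, if they are written in binary.*

*Proof.* Consider one sum $Q=\sum_{j=1}^Jq_j$, with $|q_j|<2^w$ for all $j$. For $0\le l\le w$, let $Q^{(l)}=\sum_j\lfloor q_j/2^l\rfloor$. This is again a sum of $d$-local functions, and
$$2Q^{(l+1)}\le Q^{(l)}\le2Q^{(l+1)}+J.$$
In particular, $Q^{(l+1)}\ge0$ implies $Q^{(l)}\ge0$. Also, $Q^{(0)}=Q$ and $Q^{(w)}\le0$. Split the event $Q\ge0$ according to the largest $l$ with $Q^{(l)}\ge0$. It is then the disjoint union of the event $Q^{(w)}=0$ and the events
$$Q^{(l)}=\alpha\ \wedge\ Q^{(l+1)}=\beta,\qquad0\le l<w,\quad0\le\alpha\le J,\quad-J\le\beta\le-1.$$

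Doing this for all $r$ inequalities gives polynomially many disjoint events. Each is a system of at most $2r$ equations $P_0=P_1=\dots=0$. If the integer $A$ exceeds every $|P_\rho|$, the system is equivalent to the single equation $P=0$, where $P=\sum_\rho A^\rho P_\rho$. It therefore suffices to estimate each $\Pr[P=0]$ within some $\varepsilon'=\varepsilon/\mathrm{poly}(s)$.

Write $P=\sum_jp_j$ with each $p_j$ integer-valued and $d$-local. Let $M=2^b$ be the least power of two exceeding $\sum_j\max|p_j|$. Then
$$\mathbf 1[P=0]=\frac1M\sum_{\theta=0}^{M-1}\prod_j\exp(2\pi\mathrm i\,\theta p_j/M).\tag{8}$$

1. In the unary case, $M$ is polynomial in $s$, because $r$ is fixed. Each of the $M$ summands in (8) is a product of $d$-local functions of modulus 1. We estimate their expectations separately.

2. In the binary case, $b$ is polynomial in $s$. Write $\theta=\sum_{a<b}2^a\theta_a$, and regard $\theta_0,\dots,\theta_{b-1}$ as additional independent, uniform binary features. By (8), $\Pr[P=0]$ is the expectation of
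$$\prod_{a<b}\prod_j\exp(2\pi\mathrm i\,2^a\theta_ap_j/M),$$
which is a product of $(d+1)$-local functions of modulus 1.

In both cases, round the real and imaginary parts of each factor toward zero, to $O(\log(s/\varepsilon'))$ bits. The moduli remain at most 1, and each product changes by at most $\varepsilon'/2$. Proposition 3, applied with error $\varepsilon'/2$, completes the proof. □

For $r=1$, this gives an exponent below 2 for the acceptance probability of polynomial threshold functions of any fixed degree.

### 6.2 The Upper Bound

We can now prove the main result.

**Proposition 5.** *Fix $d\ge1$ and $K\ge2$. Given a TE of order $d$ with $K$ classes, a product distribution $\mu$ and a point $\mathbf v$, all SHAP scores can be estimated within $\varepsilon$:*

1. *in time $O^*(\varepsilon^{-e_d})$ for RFmvs, and more generally for weights written in unary; and*
2. *in time $O^*(\varepsilon^{-e_{d+1}})$ for arbitrary weights written in binary.*

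*Proof.* Fix a feature $i$, a size $k\in\{0,\dots,m-1\}$ and a bit $b$. Let $A_{i,k,b}$ be the average, over the $k$-element sets $\mathcal S\subseteq\mathcal F\setminus\{i\}$, of $\phi(\mathcal S)$ if $b=0$, and of $\phi(\mathcal S\cup\{i\})$ if $b=1$. By (1),
$$\mathsf{Sc}(i)=\frac1m\sum_{k=0}^{m-1}(A_{i,k,1}-A_{i,k,0}).\tag{9}$$

Set $a_i=b$. For $j\ne i$, let the $a_j$ be independent bits, each equal to 1 with probability $k/(m-1)$. Draw $\mathbf x$ from $\mu$ independently. Define $u_j=v_j$ if $a_j=1$, and $u_j=x_j$ otherwise.

Let $E$ be the event $\sum_{j\ne i}a_j=k$. This binomial sum has at most $m$ possible values, and $k$ is its mode. Hence $\Pr[E]\ge1/m$, and $\Pr[E]$ can be computed exactly. Given $E$, the set $\{j\ne i:a_j=1\}$ is a uniform $k$-element set. Therefore
$$A_{i,k,b}=\frac1{\Pr[E]}\sum_{c\in\mathcal K}c\cdot\Pr[\kappa(\mathbf u)=c\ \wedge\ E].\tag{10}$$

Regard the pairs $(a_j,x_j)$ as $m$ independent features. The event $E$ is the conjunction of two inequalities on sums of 1-local functions. The event $\kappa(\mathbf u)=c$ is the conjunction of the $K-1$ inequalities
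$$W(c,\mathbf u)-W(c',\mathbf u)-\mathbf 1[c'<c]\ge0,\qquad c'\ne c.$$
Their left-hand sides are sums of $d$-local functions of the new features, with tables of polynomial size. So Proposition 4 applies, with $r=K+1$.

Estimate all $2m^2K$ probabilities occurring in (10) within $\varepsilon/(2mK^2)$. Each $A_{i,k,b}$ is then known within $\varepsilon/2$, and by (9) each score is known within $\varepsilon$. □

The logarithmic factors hidden in $O^*$ are absorbed by an arbitrarily small increase of the exponent, which gives the bounds stated in Section 1.

The proof treats each class separately, so it also covers the SHAP scores of the indicator of any class. It further covers interventional SHAP scores relative to a background dataset. These are averages, over the rows of the dataset, of scores for point masses, and point masses are product distributions.

### 6.3 A Lower Bound

The randomized Strong Exponential Time Hypothesis (SETH) states that for each $\delta>0$ there is a $d$ such that no randomized algorithm decides satisfiability of $d$-CNF formulas on $m$ variables in time $2^{(1-\delta)m}\mathrm{poly}(m)$ [Impagliazzo and Paturi, 2001]. Under this hypothesis, the reduction of Huang and Marques-Silva limits how far the exponent can fall.

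**Proposition 6.** *Assume randomized SETH. For each $\delta>0$ there is a $d$ such that SHAP scores cannot be estimated within $\varepsilon$ in time $O^*(\varepsilon^{-(1-\delta)})$, even for two-class RFmvs of depth $d$ on uniform binary features.*

*Proof.* Choose $d$ as in the hypothesis. Given a $d$-CNF formula with $t$ clauses, build one tree per clause, which votes 1 exactly when the clause is satisfied. Add $t-1$ trees that always vote 0. The resulting RFmv has depth at most $d$ and computes the formula [Huang and Marques-Silva, 2024, Proposition 4].

Take $\varepsilon=2^{-m}/(3m)$. By (2), the estimated scores determine $\phi(\emptyset)$ within $2^{-m}/3$, and hence determine the number of models exactly. The running time would be $2^{(1-\delta)m}\mathrm{poly}(m)$, contradicting the hypothesis. □

## 7 Conclusions

Voting makes exact SHAP scores intractable, but it does not force the Monte Carlo rate. For independent features, every fixed depth and every fixed number of classes, the scores can be approximated with an exponent of $1/\varepsilon$ strictly below 2. The crossover estimator behind this result does not depend on trees. It turns a polynomial saving in summing a model over grids into a better rate for estimating its mean.

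Several questions remain open. As the depth grows, our exponents tend to 2, whereas the conditional lower bound tends to 1. In particular, this paper obtains no polynomial saving for unbounded depth, or for an unbounded number of classes. It is also open whether the polynomial overhead can be reduced enough for the method to compete with sampling at moderate accuracy.
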